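# Open-Loop and Closed-Loop Limits of Linear Quadratic Mean Field Games with Altruistic Players: The Exact Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For selfish players, the open-loop and closed-loop Nash equilibria of a linear quadratic (LQ) mean field game have the same large-population limit, provided the limiting Riccati equations are solvable. This paper studies what happens when each player adds the costs of all the others to its own with a weight $\lambda\in[0,1]$. The state weights are positive semidefinite, and closed-loop strategies are linear feedbacks. The two limits agree at $\lambda=0$ and $\lambda=1$, but for $0<\lambda<1$ they differ under an explicit nondegeneracy condition. For every $\lambda>0$ the closed-loop limit exists on every horizon, with no condition on the coupling. The main result determines the worst ratio of its social cost to the optimal one. Over all horizons and all models without offsets whose mean state is confined to a subspace of dimension at most $d$, this price of anarchy is finite if and only if $\lambda>2d/(2d+1)$, and it then equals
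$$1+\frac{(1-\lambda)^2}{[1-(2d-1)(1-\lambda)]\,[1-(2d+1)(1-\lambda)]}.$$
The open-loop price of anarchy is infinite for every $\lambda<1$, already for scalar states.

## I. Introduction

Mean field games (MFGs), introduced by Lasry and Lions [1] and by Huang, Caines and Malhamé [2], describe large populations in which no single player has a noticeable effect on the rest. The direct approach solves the $N$-player game first and then lets $N\to\infty$. For LQ models, Huang and Zhou [3] showed that the feedback equilibria exist with bounds uniform in $N$ exactly when a non-symmetric Riccati equation is solvable.

Liang, Wang and Zhang [4] carried out this program for open-loop and closed-loop strategies side by side, and obtained the same limiting controls. Cirant, Jackson and Redaelli [5] proved that the two kinds of equilibria are close in monotone nonlinear games with weak interactions. Yet the two limiting systems in [4] are not identical. The open-loop one contains matrices $\check P_3^\infty,\check P_4^\infty$, and the closed-loop one contains a different matrix $\hat P_3^\infty$. These matrices price the states of the other players, and they drop out of the control of a selfish player. This suggests two questions. Does the equivalence survive if players care about one another? If it does not, how much altruism does each information pattern need in order to guarantee a nearly optimal outcome?

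We let player $i$ minimize $J_i+\lambda\sum_{j\ne i}J_j$, where $J_j$ is the cost of player $j$. This weighting goes back to Edgeworth [6], and its effect on the price of anarchy of static games is studied in [7]. Differential games with finitely many altruistic players appear in Başar and Zhu [8], who also compare information patterns in scalar models, and in [9]. Mean field models between competition and cooperation include the mixed populations of [10], the $\lambda$-interpolated games of [11] and the mixed-individual games studied in [12]. The inefficiency of selfish MFG equilibria is examined in [13], [14]. To our knowledge, these works contain neither the limit of the altruistic feedback equilibria nor a worst-case efficiency bound for it.

The contributions, all for positive semidefinite state weights, are the following.

- We derive both limits. They differ through a term proportional to $\lambda(1-\lambda)$. For $\lambda>0$ the closed-loop limit always exists, so the solvability condition of [3], [4] disappears.
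- We compute the worst-case price of anarchy of both limits. For open-loop strategies it is infinite unless $\lambda=1$. For closed-loop strategies it is given by the formula in the abstract, with the sharp threshold $2d/(2d+1)$.

The upper bound borrows an idea from the proof of the matrix-weighted Carleson embedding theorem by Culiuc and Treil [15]: use a Bellman function that depends rationally on a parameter, and remove the parameter with a polynomial inequality. The matching examples use widely separated poles, a device familiar from the error bounds of model reduction [16].

Section II formulates the problems. Section III derives the two limits, and Section IV determines their prices of anarchy. Section V concludes. Proofs are in the appendices.

*Notation.* We write $|x|_Q^2=x^TQx$, and $\|\cdot\|$ is the norm of $L^2(0,T)$. Inequalities between symmetric matrices refer to the semidefinite order. As in [4], a check marks open-loop quantities and a hat marks closed-loop ones.

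## II. Problem Formulation

### A. The $N$-player game with altruistic players

Player $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^n$, control $u_i$, dynamics
$$dx_i=(Ax_i+Gx^{(N)}+Bu_i)\,dt+\sigma\,dw_i,\qquad x^{(N)}=\frac1N\sum_{j=1}^Nx_j,\tag{1}$$
and cost
$$J_i=\mathbb E\int_0^T\big(|x_i-\Gamma x^{(N)}|_Q^2+|u_i|_R^2\big)dt+\mathbb E|x_i(T)-\Gamma_fx^{(N)}(T)|_{Q_f}^2.\tag{2}$$
The coefficients are constant. The following assumptions hold throughout.

**(A1)** The initial states and the standard scalar Brownian motions $w_i$ are mutually independent. The initial states have common mean $\bar x_0$ and covariance $\Xi$.

**(A2)** $Q\ge0$, $Q_f\ge0$ and $R>0$.

The model of [4] also has offsets $\eta,\eta_f$ in the tracking errors. They can be absorbed into $\Gamma,\Gamma_f$ by appending the constant coordinate $1$ to every state.

Fix $\lambda\in[0,1]$. Player $i$ minimizes
$$J_i^\lambda=J_i+\lambda\sum_{j\ne i}J_j=(1-\lambda)J_i+\lambda\sum_{j=1}^NJ_j.\tag{3}$$
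A control is admissible if it is square integrable and progressively measurable for the filtration of all initial states and Brownian motions.

**Definition 1.** An *open-loop equilibrium* is a tuple of admissible controls such that each $u_i$ minimizes $J_i^\lambda$ when the other control processes are fixed.

**Definition 2.** A *closed-loop equilibrium* is a tuple of linear feedbacks of $(x_1,\dots,x_N)$, with continuous gains, such that from every initial time and state each feedback minimizes $J_i^\lambda$ over all admissible controls when the other feedbacks are fixed.

**Problem (P1).** Find the limit of the open-loop equilibria as $N\to\infty$.

**Problem (P2).** Find the limit of the closed-loop equilibria as $N\to\infty$.

### B. The price of anarchy

A *model* is a choice of dimensions, coefficients, horizon and initial moments.

**Definition 3.** The *order* of a model is the dimension of the smallest $(A+G)$-invariant subspace $\mathcal S$ that contains $\bar x_0$ and the range of $B$.

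The expected mean state stays in $\mathcal S$ under all controls. The order is at most $n$, and absorbing offsets raises it by at most one.

**Definition 4.** The *price of anarchy* of a sequence of equilibria $u^N$ in a given model is
$$\lim_{N\to\infty}\frac{\sum_iJ_i(u^N)}{\inf_u\sum_iJ_i(u)}.$$
It is considered only for models whose optimal cost per player has a positive limit.

**Problem (P3).** For each information pattern, find the supremum of the price of anarchy over models of order at most $d$.

## III. Main Results for the Mean Field Limits

Put
$$F=A+G,\quad D=I-\Gamma,\quad D_f=I-\Gamma_f,\quad \Upsilon=BR^{-1}B^T,$$
$$y_i=x_i-x^{(N)},\quad \varepsilon_N=\frac{1-\lambda}{N},\quad \lambda_N=\lambda+\varepsilon_N.$$
By (A2), the standard Riccati equations
$$-\dot P=A^TP+PA-P\Upsilon P+Q,\qquad P(T)=Q_f,\tag{4}$$
$$-\dot W^*=F^TW^*+W^*F-W^*\Upsilon W^*+D^TQD,\qquad W^*(T)=D_f^TQ_fD_f,\tag{5}$$
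have positive semidefinite solutions on $[0,T]$. Both equilibria will have the form
$$u_i=-R^{-1}B^T\big(\Pi_1y_i+\Pi_2x^{(N)}\big),\tag{6}$$
and we write $A_1=A-\Upsilon\Pi_1$ and $A_2=F-\Upsilon\Pi_2$. In this section, unknowns named $L,H,M,W$ always have the terminal values
$$L(T)=Q_f,\quad H(T)=D_f^TQ_f,\quad M(T)=Q_fD_f,\quad W(T)=D_f^TQ_fD_f.$$

### A. The open-loop limit for Problem (P1)

The $N$-player system is
$$\begin{aligned}
-\dot L&=A^TL+LA_1+Q,&-\dot H&=F^TH+HA_1+D^TQ,\\
-\dot M&=A^TM+MA_2+QD,&-\dot W&=F^TW+WA_2+D^TQD,\\
\Pi_1&=(1-\varepsilon_N)L+\varepsilon_NH,&\Pi_2&=(1-\lambda_N)M+\lambda_NW.
\end{aligned}\tag{7}$$
Its limiting mean part, with $\check\Pi=(1-\lambda)\check M+\lambda\check W$, is
$$\begin{aligned}
-\dot{\check M}&=A^T\check M+\check M(F-\Upsilon\check\Pi)+QD,\\
-\dot{\check W}&=F^T\check W+\check W(F-\Upsilon\check\Pi)+D^TQD.
\end{aligned}\tag{8}$$

**Theorem 3.1.** Suppose (8) has a solution on $[0,T]$. Then for all large $N$ there is exactly one open-loop equilibrium. It is given by (6) and (7), and $(\Pi_1,\Pi_2)=(P,\check\Pi)+O(1/N)$ uniformly on $[0,T]$.

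**Proof.** See Appendix A.1. ∎

### B. The closed-loop limit for Problem (P2)

The $N$-player system consists of
$$\begin{aligned}
-\dot L&=A_1^TL+LA_1+Q+\Pi_1^T\Upsilon\Pi_1,\\
-\dot M&=A_1^TM+MA_2+QD+\Pi_1^T\Upsilon\Pi_2,\\
-\dot W&=A_2^TW+WA_2+D^TQD+\Pi_2^T\Upsilon\Pi_2,
\end{aligned}\tag{9}$$
together with
$$\Pi_1=(1-\varepsilon_N)L+\varepsilon_NM^T,\qquad\Pi_2=(1-\lambda_N)M+\lambda_NW.\tag{10}$$
Setting $\varepsilon_N=0$ gives $L=P$ and, with $\hat\Pi=(1-\lambda)\hat M+\lambda\hat W$,
$$\begin{aligned}
-\dot{\hat M}&=A^T\hat M+\hat M(F-\Upsilon\hat\Pi)+QD+\lambda P\Upsilon(\hat W-\hat M),\\
-\dot{\hat W}&=F^T\hat W+\hat W(F-\Upsilon\hat\Pi)+D^TQD-(1-\lambda)\hat\Pi^T\Upsilon(\hat W-\hat M).
\end{aligned}\tag{11}$$
The last equation of (9) shows that $\hat W$ is symmetric.

We also need the solution of
$$-\dot Z=(F-\Upsilon\hat\Pi)^TZ+Z(F-\Upsilon\hat\Pi)+(\hat\Pi-\hat M)^T\Upsilon(\hat\Pi-\hat M),\qquad Z(T)=0.\tag{12}$$
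It measures what a player could save by turning selfish. The next lemma says in particular that the saving cannot exceed the cost.

**Lemma 1.** Wherever (11) has a solution,
$$Z\ge0\qquad\text{and}\qquad\begin{pmatrix}P&\hat M\\ \hat M^T&\hat W-Z\end{pmatrix}\ge0.$$

**Theorem 3.2.** Let $0<\lambda\le1$. Then (11) has a solution on $[0,T]$, and
$$0\le\hat W(t)\le\frac1\lambda\exp\Big(\frac{(1-\lambda)^2}{\lambda}\int_t^T\operatorname{tr}(\Upsilon P)\,ds\Big)W^*(t).\tag{13}$$
For all large $N$ there is exactly one closed-loop equilibrium. It is given by (6), (9) and (10), and $(\Pi_1,\Pi_2)=(P,\hat\Pi)+O(1/N)$ uniformly on $[0,T]$.

**Proof of Lemma 1 and Theorem 3.2.** See Appendix A.2. ∎

### C. Comparison of the two limits

Define
$$\Theta(Q,\Gamma)=-\big[Q\Gamma+\lambda\Gamma^TQ(I-\Gamma)\big]^T\,\Upsilon\,\Gamma^TQ(I-\Gamma).$$

**Theorem 3.3.**

1. If $\lambda\in\{0,1\}$, then $\hat\Pi=\check\Pi$ wherever they exist.
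2. Let $0<\lambda<1$. Suppose that $B^T\Theta(Q_f,\Gamma_f)\ne0$, or that $Q_f=0$ and $B^T\Theta(Q,\Gamma)\ne0$. Then $B^T\hat\Pi(t)\ne B^T\check\Pi(t)$ for all $t$ outside a discrete subset of the existence interval of (8).

**Proof.** See Appendix A.3. ∎

For a scalar model with $BQ_f\ne0$, the hypothesis of part 2 only excludes $\Gamma_f\in\{0,1,1+1/\lambda\}$. The two limits therefore separate on arbitrarily short horizons.

### D. Discussion

At $\lambda=0$, in the notation of [4], we have $\check M=\hat M=P_1^\infty+P_2^\infty$ and
$$\check W=\check M+\check P_3^\infty+\check P_4^\infty,\qquad\hat W=\hat M+(P_2^\infty)^T+\hat P_3^\infty.$$
Altruism feeds these previously inactive matrices into the control.

The mechanism is as follows. A deviation by one player changes each of the other feedback controls by $O(1/N)$. The player values all $N-1$ of these reactions, so their total effect is of order one. This effect is ignored at $\lambda=0$. At $\lambda=1$ it vanishes to first order, because the other controls are already socially optimal.

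For $G=0$, system (8) expresses the first-order conditions of the $\lambda$-interpolated game of [11]. Under the hypotheses of Theorem 3.3(2), that game describes the open-loop limit but not the closed-loop one.

## IV. Main Results for the Price of Anarchy

For deterministic $v\in L^2(0,T)$, let $\dot m=Fm+Bv$ with $m(0)=\bar x_0$, and set
$$\mathcal I(v)=\int_0^T\big(|Dm|_Q^2+|v|_R^2\big)dt+|D_fm(T)|_{Q_f}^2.\tag{14}$$
Its minimum is $\bar x_0^TW^*(0)\bar x_0$. Let $c_0=\operatorname{tr}(P(0)\Xi)+\int_0^T\sigma^TP\sigma\,dt\ge0$.

**Proposition 4.1.** The optimal cost per player tends to $c_0+\min\mathcal I$. If the gains in (6) converge uniformly to $(P,\Pi)$, the average cost tends to $c_0+\mathcal I(v)$, where $v=-R^{-1}B^T\Pi m$. For $\Pi=\hat\Pi$ this limit equals $c_0+\bar x_0^T\hat W(0)\bar x_0$.

**Proof.** See Appendix B.1. ∎

### A. The open-loop case of Problem (P3)

**Theorem 4.2.** For every $\lambda\in[0,1)$, the open-loop price of anarchy is unbounded over scalar models for which (8) is solvable on $[0,T]$.

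**Proof.** Take $A=G=Q=\sigma=\Xi=0$ and $B=R=Q_f=\bar x_0=1$. Choose $\Gamma_f>1$ with $\lambda\Gamma_f<1$, and put $c=(\Gamma_f-1)(1-\lambda\Gamma_f)>0$.

Then (8) gives $\dot{\check\Pi}=\check\Pi^2$ with $\check\Pi(T)=-c$. It is solvable for $T<1/c$, and the resulting mean state satisfies $m(T)=(1-cT)^{-1}$. The equilibrium cost is thus at least $D_f^2(1-cT)^{-2}$, whereas $0<\min\mathcal I\le\mathcal I(0)=D_f^2$. Let $T\uparrow1/c$. ∎

### B. The closed-loop case of Problem (P3)

By (13), the closed-loop price of anarchy has a bound that does not involve $G$, $\Gamma$ or $\Gamma_f$. That bound depends on the horizon and on the individual dynamics. The main theorem identifies when this dependence can be removed.

**Theorem 4.3.** Let $d\ge1$ and $0<\lambda\le1$. The supremum of the closed-loop price of anarchy over all models of order at most $d$ is infinite if $\lambda\le2d/(2d+1)$. If $\lambda>2d/(2d+1)$, it equals
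$$C_d(\lambda)=1+\frac{(1-\lambda)^2}{[1-(2d-1)(1-\lambda)]\,[1-(2d+1)(1-\lambda)]}.\tag{15}$$
In both cases the supremum is approached by models with scalar controls and $n=2d$.

**Proof.** See Appendix B.2 for the upper bound and Appendix B.3 for the lower bound. ∎

### C. Discussion

For $d=1$ the threshold is $2/3$, and $C_1(\lambda)=(2\lambda-1)^2/[\lambda(3\lambda-2)]$. With $\lambda=3/4$, for example, closed-loop play costs at most $4/3$ times the optimum in every scalar model and on every horizon. Open-loop play by the same players can be arbitrarily worse than the optimum.

For each fixed $d$ we have $C_d(\lambda)-1\sim(1-\lambda)^2$ as $\lambda\to1$. However, no $\lambda<1$ gives a guarantee in all dimensions.

These theorems compare worst cases, with $N\to\infty$ taken first in each model. They do not rank the two equilibria within a given model. If the state dimension $n\ge2$ is fixed instead of the order, the worst case lies between the values for $d=\lfloor n/2\rfloor$ and $d=n$. We do not determine it exactly.

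## V. Conclusion

In convex LQ MFGs, partial altruism breaks the equivalence of open-loop and closed-loop strategies. Under closed-loop strategies, any positive altruism ensures that the mean field limit exists. Altruism above $2d/(2d+1)$ also ensures the sharp efficiency bound (15) for all models of order at most $d$. Under open-loop strategies, neither guarantee holds for any $\lambda<1$.

## Appendix A. Proofs for Results in Section III

### A.1. Proof of Theorem 3.1

Perturb $u_i$ by an admissible $v$, and let
$$\dot\xi=A\xi+Bv,\qquad\dot\chi=F\chi+Bv,\qquad\xi(0)=\chi(0)=0.$$
Then $y_j$ changes by $(\delta_{ij}-1/N)\xi$, and $x^{(N)}$ changes by $\chi/N$. The tracking error of player $j$ is $y_j+Dx^{(N)}$, and $\sum_jy_j=0$. Hence half the first variation of $J_i^\lambda$ is
$$\mathbb E\int_0^T\Big[\big\langle Q\big((1-\varepsilon_N)y_i+(1-\lambda_N)Dx^{(N)}\big),\xi\big\rangle+\big\langle D^TQ\big(\varepsilon_Ny_i+\lambda_NDx^{(N)}\big),\chi\big\rangle+\langle Ru_i,v\rangle\Big]dt,$$
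plus the first two terms evaluated at $T$ with $Q_f,D_f$ in place of $Q,D$.

Let $r_i,q_i$ solve the linear backward equations
$$\begin{aligned}
dr_i&=-\big[A^Tr_i+Q\big((1-\varepsilon_N)y_i+(1-\lambda_N)Dx^{(N)}\big)\big]dt+d(\text{martingale}),\\
dq_i&=-\big[F^Tq_i+D^TQ\big(\varepsilon_Ny_i+\lambda_NDx^{(N)}\big)\big]dt+d(\text{martingale}),
\end{aligned}$$
with the matching terminal values. By Itô's formula, the half variation equals $\mathbb E\int_0^T\langle Ru_i+B^T(r_i+q_i),v\rangle dt$. Since $J_i^\lambda$ is convex in $u_i$, the equilibria are characterized by $u_i=-R^{-1}B^T(r_i+q_i)$ for all $i$.

Suppose (7) is solvable. Under the controls (6), Itô's formula gives
$$r_i=(1-\varepsilon_N)Ly_i+(1-\lambda_N)Mx^{(N)},\qquad q_i=\varepsilon_NHy_i+\lambda_NWx^{(N)},$$
so (6) is an equilibrium. For any other equilibrium, the differences between the two sides of these identities solve a homogeneous linear backward system with zero terminal values. They therefore vanish, which proves uniqueness.

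The vector field of (7) is polynomial in the unknowns and in $\varepsilon_N$. At $\varepsilon_N=0$ the system consists of (4), (8) and a linear equation for $H$. Smooth dependence on parameters gives solvability for large $N$ and the $O(1/N)$ estimate. ∎

### A.2. Proofs of Lemma 1 and Theorem 3.2

*Step 1: Lemma 1.* Clearly $Z\ge0$. Let $\mathbf V$ be the block matrix in the lemma. By (4), (11) and (12),
$$-\dot{\mathbf V}=\mathbf A^T\mathbf V+\mathbf V\mathbf A+(I\ \ D)^TQ(I\ \ D)+(P\ \ \hat M)^T\Upsilon(P\ \ \hat M),$$
where
$$\mathbf A=\begin{pmatrix}A-\Upsilon P&\Upsilon(\hat\Pi-\hat M)\\0&F-\Upsilon\hat\Pi\end{pmatrix}.$$
The source term and $\mathbf V(T)=(I\ \ D_f)^TQ_f(I\ \ D_f)$ are positive semidefinite. Hence so is $\mathbf V$.

*Step 2: Solvability of (11).* Lemma 1 gives $|\xi^T\hat Mx|^2\le(\xi^TP\xi)(x^T\hat Wx)$. Summing over the columns $\xi$ of $BR^{-1/2}$, we get $\hat M^T\Upsilon\hat M\le\operatorname{tr}(\Upsilon P)\hat W$.

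The second equation of (11) can be written as
$$-\dot{\hat W}=F^T\hat W+\hat WF+D^TQD-\hat W\Upsilon\hat W+(1-\lambda)^2(\hat W-\hat M)^T\Upsilon(\hat W-\hat M).$$
By convexity, the last term is at most $(1-\lambda)\hat W\Upsilon\hat W+\lambda^{-1}(1-\lambda)^2\hat M^T\Upsilon\hat M$.

Let $\gamma(t)\ge1$ be the exponential in (13), and put $X=\lambda\hat W/\gamma$. The preceding bounds give
$$-\dot X\le F^TX+XF+D^TQD-X\Upsilon X,\qquad X(T)\le W^*(T).$$
The comparison principle for Riccati equations yields $X\le W^*$, which is (13). Lemma 1 then bounds $\hat M$, so the solution exists on all of $[0,T]$.

As in A.1, system (9)–(10) is solvable for large $N$, with error $O(1/N)$.

*Step 3: Verification.* Under any profile (6), the drifts of $y_i$ and $x^{(N)}$ are $A_1y_i$ and $A_2x^{(N)}$. The cost-to-go of player $i$ is therefore
$$V_i=y_i^TLy_i+2y_i^TMx^{(N)}+(x^{(N)})^TWx^{(N)}+c(t),\tag{A.1}$$
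where $L,M,W$ solve (9) and $c$ is deterministic. Differentiating,
$$\tfrac12\nabla_{x_i}V_i=\big(1-\tfrac1N\big)(Ly_i+Mx^{(N)})+\tfrac1N(M^Ty_i+Wx^{(N)}),\qquad\tfrac12\nabla_{x_i}\sum_jV_j=Ly_i+Wx^{(N)}.$$
Thus (10) says that $V_i^\lambda=(1-\lambda)V_i+\lambda\sum_jV_j$ satisfies $\frac12\nabla_{x_i}V_i^\lambda=\Pi_1y_i+\Pi_2x^{(N)}$.

Apply Itô's formula to $V_i^\lambda$. A deviation to $u_i$ raises $J_i^\lambda$ by
$$\mathbb E\int\big|u_i+R^{-1}B^T(\Pi_1y_i+\Pi_2x^{(N)})\big|_R^2\,dt\ge0,$$
from any initial time and state. So (6) is a closed-loop equilibrium.

For uniqueness, note that each best response to linear feedbacks is a standard LQ problem with nonnegative weights. In any closed-loop equilibrium, the gains are therefore determined by the value matrices. These solve the usual coupled Riccati terminal value problem [17, Ch. 6], which has at most one solution. ∎

### A.3. Proof of Theorem 3.3

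From (11),
$$-\dot{\hat\Pi}=A^T\hat\Pi+\hat\Pi(F-\Upsilon\hat\Pi)+\lambda G^T\hat W+(I-\lambda\Gamma)^TQD+\lambda(1-\lambda)(P-\hat\Pi)^T\Upsilon(\hat W-\hat M).\tag{A.2}$$
By (8), the pair $(\check\Pi,\check W)$ satisfies the same equation without the last term. If $\lambda=0$, both equations are closed in $\Pi$ and coincide. The same holds if $\lambda=1$, since then $W=\Pi$. This proves part 1.

For part 2, put $\tau=T-t$. At $\tau=0$,
$$P-\hat\Pi=Q_f\Gamma_f+\lambda\Gamma_f^TQ_fD_f,\qquad\hat W-\hat M=-\Gamma_f^TQ_fD_f.$$
Hence $\hat\Pi-\check\Pi=\lambda(1-\lambda)\Theta(Q_f,\Gamma_f)\tau+O(\tau^2)$.

If $Q_f=0$, all the matrices are $O(\tau)$. The extra terms in (11) are then $O(\tau^2)$, so the solutions of (8) and (11) differ by $O(\tau^3)$. Moreover,
$$P-\hat\Pi=\tau(Q\Gamma+\lambda\Gamma^TQD)+O(\tau^2),\qquad\hat W-\hat M=-\tau\Gamma^TQD+O(\tau^2).$$
Now (A.2) gives $\hat\Pi-\check\Pi=\frac13\lambda(1-\lambda)\Theta(Q,\Gamma)\tau^3+O(\tau^4)$.

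In either case $B^T(\hat\Pi-\check\Pi)$ is real analytic and not identically zero, so its zeros are isolated. ∎

## Appendix B. Proofs for Results in Section IV

### B.1. Proof of Proposition 4.1

Sum (A.1) over $i$, and put $\tilde L=(1-1/N)L+W/N$. Under (6),
$$\frac1N\sum_iJ_i=\bar x_0^TW(0)\bar x_0+\operatorname{tr}(\tilde L(0)\Xi)+\int_0^T\sigma^T\tilde L\sigma\,dt.$$
If $(\Pi_1,\Pi_2)\to(P,\Pi)$, then (9) shows that $L\to P$ and $\bar x_0^TW(0)\bar x_0\to\mathcal I(-R^{-1}B^T\Pi m)$. For $\Pi=\hat\Pi$, the limit of $W$ is $\hat W$.

For the gains $(P,W^*)$ we have $L=P$ and $W=W^*$. Itô's formula for $\sum_iV_i$ shows that any other controls raise $\sum_iJ_i$ by
$$\sum_i\mathbb E\int_0^T\big|u_i+R^{-1}B^T(Py_i+W^*x^{(N)})\big|_R^2\,dt.$$
So these gains are socially optimal. ∎

### B.2. Proof of the upper bound in Theorem 4.3

We begin with an inequality of Bernstein–Szegő type, proved by the classical alternation argument.

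**Lemma 2.** Let $p_0,p_1,b>0$ and
$$\mathcal M(s)=(1+s)^{2d-1}\big[(p_0-p_1s)^2+b^2s\big].$$
Let $\Sigma$ be a real polynomial of degree at most $2d$ with $\Sigma(0)=p_0^2$ and $0\le\Sigma\le\mathcal M$ on $[0,\infty)$. Then
$$\mathcal M'(0)-\Sigma'(0)\le\big((2d-1)p_0+b\big)^2.$$

**Proof.** Write
$$\Phi(\omega)=(1+\mathrm i\omega)^{2d-1}(p_0-p_1\omega^2+\mathrm ib\omega)=p(\omega^2)+\mathrm i\omega\,q(\omega^2),$$
with real polynomials $p,q$. Then $\deg p\le d$, $p(0)=p_0$, $q(0)=(2d-1)p_0+b$ and $\mathcal M=p^2+sq^2$.

As $\omega$ runs from $0$ to $\infty$, the continuous argument of $\Phi$ runs from $0$ to $(2d+1)\pi/2$. So there are points $0<s_1<\dots<s_{2d}$ with $p(s_j)=0$ for odd $j$ and $q(s_j)=0$ for even $j$.

The polynomial $g=(\Sigma-p^2)/s$ has degree at most $2d-1$. The bounds on $\Sigma$ give $(-1)^{j-1}g(s_j)\ge0$. In Lagrange's formula
$$g(0)=\sum_{j=1}^{2d}g(s_j)\prod_{l\ne j}\frac{s_l}{s_l-s_j},$$
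the $j$th product has sign $(-1)^{j-1}$. Therefore $g(0)\ge0$. Since $\mathcal M-\Sigma=s(q^2-g)$, the claim follows. ∎

For $\lambda=1$ we have $\hat W=W^*$, so let $2d/(2d+1)<\lambda<1$. Put
$$k=\frac{1-\lambda}{\lambda},\qquad\beta=\frac1k-2d+1>1,\qquad\mathcal I_0=\bar x_0^T\hat W(0)\bar x_0.$$
Then $C_d(\lambda)=\beta^2/(\beta^2-1)$. By Proposition 4.1 and $c_0\ge0$, it suffices to prove $\mathcal I_0\le C_d(\lambda)\mathcal I(v)$ for every $v\in L^2(0,T)$.

*Step 1: Reduction.* Replacing $B$ by $BR^{-1/2}$, we may take $R=I$. By Theorem 3.2, both sides depend continuously on $(Q_f,\Gamma_f)$, and these matrices do not affect the order. We may thus assume that $Q_f>0$ and that $D_f$ is invertible. Then $\hat W(t)>0$ for all $t$, by the last equation of (9).

Let the columns of $U$ be an orthonormal basis of $\mathcal S$. This subspace is invariant under $F-\Upsilon\hat\Pi$. Define
$$W=U^T\hat WU,\quad Y=U^TZU,\quad\mathcal A=U^T(F-\Upsilon\hat\Pi)U,\quad\mathcal B=U^TB,$$
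$$\mathcal Q=U^TD^TQDU,\quad K=B^T\hat\Pi U,\quad E=B^T(\hat\Pi-\hat M)U.$$
The matrices $W$ and $Y$ have size at most $d$. Lemma 1 gives $0\le Y\le W$, and $Y(T)=0$. Using $\hat W-\hat\Pi=k(\hat\Pi-\hat M)$, we obtain
$$-\dot W=\mathcal A^TW+W\mathcal A+\mathcal Q+K^TK,\qquad-\dot Y=\mathcal A^TY+Y\mathcal A+E^TE,\qquad\mathcal B^TW=K+kE.\tag{B.1}$$

Fix $v$, and write the state in (14) as $m=Uz$. With $\zeta=v+Kz$, we have $\dot z=\mathcal Az+\mathcal B\zeta$. If $\zeta=0$, then $\mathcal I(v)=\mathcal I_0$. So assume $\zeta\ne0$.

*Step 2: A family of identities.* For $s\ge0$ let
$$z_s=(W+sY)^{-1}Wz,\qquad\phi_s=\langle Wz,z_s\rangle.$$
By (B.1),
$$\frac d{dt}(Wz)=-\mathcal A^TWz-\mathcal Qz+K^Tv+kE^T\zeta.$$
Insert this into $\dot\phi_s=2\langle\frac d{dt}(Wz),z_s\rangle-\langle(\dot W+s\dot Y)z_s,z_s\rangle$. The terms with $\mathcal A$ cancel, leaving
$$\dot\phi_s+|z|_{\mathcal Q}^2+|v|^2=|z-z_s|_{\mathcal Q}^2+|v+Kz_s|^2+s|Ez_s|^2+2k\langle Ez_s,\zeta\rangle.\tag{B.2}$$

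Since $Y(T)=0$, the value $\phi_s(T)$ is the terminal cost in (14). Since $Y\le W$, we have $\phi_s(0)\ge\mathcal I_0/(1+s)$, with equality at $s=0$. Integrating (B.2) for $s=0$ gives
$$\mathcal I(v)=\mathcal I_0+\|\zeta\|^2+2k\int_0^T\langle Ez,\zeta\rangle\,dt.\tag{B.3}$$
For $s>0$, drop the first two squares on the right of (B.2), integrate, and multiply by $s$. This gives
$$\|sEz_s+k\zeta\|^2\le k^2\|\zeta\|^2+s\,\mathcal I(v)-\frac{s}{1+s}\mathcal I_0.\tag{B.4}$$

*Step 3: Removing the parameter.* Let $\Delta(s,t)=\det(I+sW^{-1}Y)$. The eigenvalues of $W^{-1}Y$ lie in $[0,1]$. Hence $1\le\Delta\le(1+s)^d$ for $s\ge0$, and $\partial_s\Delta(0,t)\le d$.

By Cramer's rule, $\Delta\cdot(sEz_s+k\zeta)$ is a polynomial in $s$ of degree at most $d$. Therefore
$$\Sigma(s)=\int_0^T\Delta(s,t)^2\,|sEz_s+k\zeta|^2\,dt$$
is a nonnegative polynomial of degree at most $2d$.

Put $p_0=k\|\zeta\|>0$, so that $\Sigma(0)=p_0^2$. Choose any $p_1>\sqrt{\mathcal I(v)}$. By (B.4), for $s>0$,
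$$\Sigma(s)<(1+s)^{2d-1}\big[(1+s)(p_0^2+sp_1^2)-s\mathcal I_0\big].$$
The bracket equals $(p_0-p_1s)^2+s\big[(p_0+p_1)^2-\mathcal I_0\big]$. Taking $s=p_0/p_1$ shows that
$$b^2:=(p_0+p_1)^2-\mathcal I_0>0.$$
Thus the hypotheses of Lemma 2 hold.

Direct differentiation gives $\mathcal M'(0)=2dp_0^2+p_1^2-\mathcal I_0$. By (B.3),
$$\Sigma'(0)\le2dp_0^2+2k\int_0^T\langle Ez,\zeta\rangle\,dt\le2dp_0^2+p_1^2-\mathcal I_0-\|\zeta\|^2.$$
Lemma 2 now yields $p_0/k=\|\zeta\|\le(2d-1)p_0+b$, that is, $b\ge\beta p_0$. Consequently
$$\mathcal I_0\le(p_0+p_1)^2-\beta^2p_0^2\le\frac{\beta^2}{\beta^2-1}\,p_1^2,$$
where the last step maximizes over $p_0$. Letting $p_1^2\downarrow\mathcal I(v)$ completes the proof. ∎

### B.3. Proof of the lower bound in Theorem 4.3

Let $0<\lambda<1$ and $k=(1-\lambda)/\lambda$. Fix $0<\kappa<\min\{k,1/(2d)\}$. For $h>1$ and $j=1,\dots,d$, put
$$a_j=h^{j-1},\qquad b_j=\frac{k+\kappa}{k-\kappa}\,a_j,\qquad\Psi(z)=\prod_{j=1}^d\frac{z-b_j}{z+b_j}.$$
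The Cauchy matrix $(1/(a_j+a_l))$ is invertible. So there is a unique row vector $\pi=(c_1,\dots,c_d)$ such that
$$S(z)=1-\sum_{l=1}^d\frac{c_l}{z+a_l}\qquad\text{satisfies}\qquad S(a_j)=-k\Psi(a_j),\quad j=1,\dots,d.\tag{B.5}$$

*Step 1: A stationary solution.* Let $\mathbf 1\in\mathbb R^d$ be the vector of ones, and set
$$\Lambda=\operatorname{diag}(a_j),\quad A_0=\operatorname{diag}(b_j),\quad F_0=-\Lambda+\mathbf 1\pi,\quad P_0=\Big(\frac1{b_j+b_l}\Big)^{-1}>0.$$
Then $A_0P_0+P_0A_0=P_0\mathbf 1\mathbf 1^TP_0$. Hence $A_c=A_0-\mathbf 1\mathbf 1^TP_0=-P_0^{-1}A_0P_0$ has eigenvalues $-b_j$, and
$$1-\mathbf 1^TP_0(z-A_c)^{-1}\mathbf 1=\frac{\det(z-A_0)}{\det(z-A_c)}=\Psi(z).$$

Define $M_0$ and $W_0$ by
$$A_c^TM_0-M_0\Lambda+P_0\mathbf 1\pi=0,\qquad-\Lambda W_0-W_0\Lambda+\pi^T\pi=0.$$
The $l$th column of $M_0$ is $c_l(a_l-A_c^T)^{-1}P_0\mathbf 1$, and $(W_0)_{jl}=c_jc_l/(a_j+a_l)$. Therefore
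$$(\pi-\mathbf 1^TM_0)_l=c_l\Psi(a_l),\qquad(\mathbf 1^TW_0-\pi)_l=-c_lS(a_l).$$
By (B.5), this implies
$$\pi=(1-\lambda)\mathbf 1^TM_0+\lambda\mathbf 1^TW_0.\tag{B.6}$$

The block matrix $\begin{pmatrix}P_0&M_0\\M_0^T&W_0\end{pmatrix}$ is the observability Gramian of the stable matrix $\operatorname{diag}(A_c,-\Lambda)$ with output $(\mathbf 1^TP_0\ \ \pi)$. Thus $Z_0=W_0-M_0^TP_0^{-1}M_0\ge0$.

*Step 2: The model.* Take $n=2d$, $R=1$, $Q=\Gamma=\sigma=\Xi=0$ and
$$A=\begin{pmatrix}A_0&0\\0&0\end{pmatrix},\quad F=\begin{pmatrix}F_0&0\\0&0\end{pmatrix},\quad B=\begin{pmatrix}\mathbf 1\\0\end{pmatrix},\quad\bar x_0=\begin{pmatrix}e_1\\0\end{pmatrix},$$
$$Q_f=\begin{pmatrix}P_0&0\\0&I\end{pmatrix},\quad D_f=\begin{pmatrix}P_0^{-1}M_0&0\\Z_0^{1/2}&0\end{pmatrix},$$
with $G=F-A$ and $\Gamma_f=I-D_f$. The order is at most $d$.

Using (B.6), one checks by substitution that for every $T$ the solution of (4) and (11) is
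$$P=Q_f,\qquad\hat M=\begin{pmatrix}M_0&0\\Z_0^{1/2}e^{-\Lambda(T-t)}&0\end{pmatrix},\qquad\hat W=\begin{pmatrix}W_0&0\\0&0\end{pmatrix},\qquad B^T\hat\Pi=(\pi\ \ 0).$$
Since $a_1=1$, the equilibrium cost is $c_1^2/2$ on every horizon.

*Step 3: Separating the poles.* As $h\to\infty$, we have $-k\Psi(a_j)\to(-1)^{d-j}\kappa$. Conditions (B.5) form a linear system for the ratios $c_l/a_l$, with matrix $(a_l/(a_j+a_l))$. This matrix tends to the invertible triangular matrix with entries $1/2$ for $l=j$, $1$ for $l>j$ and $0$ for $l<j$. So $c_l/a_l$ has a limit $\gamma_l$.

Put $\rho_j=1-\sum_{l>j}\gamma_l$ for $0\le j\le d$. The limiting equations are $\rho_d=1$ and $\rho_j+\rho_{j-1}=2(-1)^{d-j}\kappa$. Their solution is
$$\rho_j=(-1)^{d-j}\big(1-2(d-j)\kappa\big).$$
Write
$$r_1=1-2(d-1)\kappa,\qquad r_0=1-2d\kappa>0,\qquad f=r_0/r_1,\qquad\epsilon=(-1)^{d-1}.$$
Then
$$c_1\to\epsilon(r_1+r_0),\qquad S(z)\to\frac{\rho_1z+\rho_0}{z+1}=\epsilon r_1\frac{z-f}{z+1}.$$
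The second convergence is pointwise on the imaginary axis, where $|S|\le1+\sum_l|c_l/a_l|$ is bounded uniformly in large $h$.

*Step 4: A cheaper control.* In (14), use the control $v=-(\pi\ \ 0)m+(1-f)e^{-ft}$. For fixed $h$, the state $m(t)$ tends to zero, so $\mathcal I(v)\to\int_0^\infty v^2dt$ as $T\to\infty$.

The Laplace transform of $v$ is
$$-\frac{c_1}{z+1}+S(z)\frac{1-f}{z+f},$$
which tends to $-2\epsilon r_0/(z+f)$ as $h\to\infty$. By Parseval's identity and dominated convergence, $\int_0^\infty v^2dt\to2r_0r_1$.

For large $h$ we have $c_1\ne0$, so the optimal cost is positive by (13). Letting first $T\to\infty$ and then $h\to\infty$, the supremum of the price of anarchy is at least
$$\frac{(r_1+r_0)^2}{4r_1r_0}=1+\frac{\kappa^2}{(1-2(d-1)\kappa)(1-2d\kappa)}.$$

If $\lambda>2d/(2d+1)$, then $k<1/(2d)$, and this expression tends to $C_d(\lambda)$ as $\kappa\uparrow k$. Otherwise $k\ge1/(2d)$, and it tends to infinity as $\kappa\uparrow1/(2d)$. ∎
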